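\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SURE}{\mathrm{SURE}}
\newcommand{\Ben}{\mathrm{Ben}}
\newcommand{\tLS}{\widehat\theta^{\rm LS}}
\newcommand{\tR}{\widehat\theta^{\rm R}}
\newcommand{\tA}{\widehat\theta^{\rm A}}
\newcommand{\tS}{\widehat\theta^{\rm S}}
\newcommand{\FA}{F^{\rm A}}
\newcommand{\FS}{F^{\rm S}}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}

\title{An Oracle Inequality at the Scale of the Benefit of\\ Kernel-based Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

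\begin{document}
\maketitle

\begin{abstract}
The benefit of kernel-based regularization is the mean square error (MSE) that it saves relative to least squares (LS). For long data records this benefit is of smaller order than the remainders of the standard oracle inequalities, and convergence of a hyperparameter estimate does not guarantee that it is collected. We consider a finite impulse response model of order $n$ with a deterministic full-rank regression matrix and white Gaussian noise of known variance. For any list of $M$ kernel matrices, which need not commute or be ordered, we construct an explicit estimator with two properties, valid for every data length and every true impulse response. Its MSE never exceeds that of LS. It also exceeds the MSE of each regularized estimator in the list by at most $800\log(enM)\|\Delta\|$, where $\Delta$ is the reduction in covariance produced by that particular kernel. The remainder thus shrinks together with the benefit: the estimator collects at least the fraction $1-400\log(enM)/d$ of the benefit of each kernel, where $d=\Tr\Delta/\|\Delta\|$. A remainder of order $\|\Delta\|\log M$ is unavoidable in the worst case, however small $\|\Delta\|$ is, and a rule that selects one kernel can be forced to lose order $\|\Delta\|\sqrt n$. Since the constants are large, we also give a simpler estimator, with a guarantee of weaker order, which applies whenever $d>2$ for all kernels in the list.
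\end{abstract}

\section{Introduction}

Since \cite{PD10,COL12}, kernel-based regularization has become a standard way to estimate impulse responses; see the survey \cite{PDCDL14}. The user proposes a family of kernel matrices and lets the data choose among them, usually by the empirical Bayes (EB) method or by Stein's unbiased risk estimator (SURE) \cite{PC15}. The purpose is to obtain a smaller mean square error (MSE) than the least squares (LS) estimator.

Mu, Chen and Ljung \cite{MCL18} studied this choice by comparison with an Oracle that knows the true impulse response. They showed that a suitable kernel improves on LS for every data length $N$. For a fixed kernel they computed the limit of the change in MSE, which is of order $N^{-2}$ for impulse response reconstruction and $N^{-1}$ for the summed output prediction error. They then proved that the SURE hyperparameter has the same limit as the Oracle one, whereas the EB hyperparameter in general does not.

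These results do not say how much of the Oracle's benefit reaches the user, because estimating the hyperparameter changes the MSE at the same order as the benefit itself. Ju, Wahlberg and Hjalmarsson \cite{JWH25} computed this effect asymptotically, and exhibited a system for which EB, SURE and generalized cross-validation are all worse than LS. Chen and Zheng \cite{CZ26} proposed to mix the EB and LS estimates and to select among several kernels. Their guarantees concern a deterministic risk curve evaluated at the selected weight, and not the MSE of the estimator with the random weight.

Two lines of work in statistics are close to this problem. The first gives oracle inequalities for the aggregation of linear estimators \cite{LB06,DS12,DRXZ14,B18}. For $M$ estimators the optimal remainder in the summed prediction error is of order $\sigma^2\log M$, where $\sigma^2$ is the noise variance \cite{B18}. For a single ordered family it is of order $\sigma^2$ \cite{BY20}. In the regime of \cite{MCL18} the whole benefit tends to zero, so these bounds do not even imply an improvement on LS. The second line gives estimators that dominate LS. It includes James--Stein estimators built from one matrix \cite{Be76,S81}, multiple shrinkage estimators \cite{G86,BSG26}, and estimators for orthogonal or nested blocks \cite{CT01,H14}. To our knowledge, it gives no comparison with the best member of an arbitrary family of kernels.

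We therefore ask the following questions.
\begin{itemize}
\item[1)] Can one estimator be never worse than LS and, at the same time, close to the Oracle, for an arbitrary list of kernels and every data length?
\item[2)] How much of the Oracle's benefit must be given up?
\item[3)] Can the best possible guarantee be reached by estimating a hyperparameter?
\end{itemize}

We answer them for a deterministic full-rank regression matrix and white Gaussian noise. To each kernel we attach a matrix $\Delta$, the difference between the LS covariance and the posterior covariance, expressed in the norm of the loss. Its trace is the average benefit of the kernel under its own prior. Our main result, Theorem~\ref{thm:main}, states that the price of not knowing the right kernel is governed by the \emph{largest eigenvalue} of the same matrix. For $M$ kernels and model order $n$, an explicit estimator $\tA$ satisfies
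\[
\MSE(\tA)\le\min\Big\{\MSE(\tLS),\ \min_{j}\big[\MSE(P_j)+800\log(enM)\,\|\Delta(P_j)\|\big]\Big\}.
\]
Each kernel is charged in proportion to its own $\|\Delta\|$, so the same inequality covers strong regularization of short records and the limit $N\to\infty$. Theorem~\ref{thm:lower} shows that the order $\|\Delta\|\log M$ cannot be improved in the worst case, and that no rule which selects a single kernel attains it for all lists. We have not optimized the constant, and $\tA$ differs from LS only when some ratio $\Tr\Delta/\|\Delta\|$ is large. Proposition~\ref{prop:simple} covers moderate ratios with a simpler estimator.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:est} defines the estimators. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat finite and infinite data. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~A, and a technical lemma is in Appendix~B.

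\section{Regularized FIR Model Estimation and Its Benefit}\label{sec:model}

Consider the finite impulse response (FIR) model $y(t)=\sum_{k=1}^n\theta_{0,k}u(t-k)+v(t)$, $t=1,\dots,N$, or in matrix form
\begin{equation}\label{eq:model}
Y=\Phi\theta_0+V .
\end{equation}
Throughout, $\Phi\in\R^{N\times n}$ is deterministic of rank $n$, and $V\sim\mathcal N(0,\sigma^2I_N)$. The variance $\sigma^2$ is known, except in Corollary~\ref{cor:var}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the order of symmetric matrices, and $x_+=\max(x,0)$.

Let $U=(\Phi^T\Phi)^{-1}$. For a symmetric kernel matrix $P\succeq0$, put $S=P+\sigma^2U$. The LS and regularized least squares (RLS) estimators are
\[
\tLS=U\Phi^TY,\qquad
\tR(P)=P\Phi^T(\Phi P\Phi^T+\sigma^2I_N)^{-1}Y=\tLS-\sigma^2US^{-1}\tLS .
\]
Fix a weight matrix $\Lambda\succ0$ and let
\[
\MSE(\widehat\theta)=E\|\Lambda^{1/2}(\widehat\theta-\theta_0)\|^2 .
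\]
The choice $\Lambda=I_n$ gives the criterion MSEg of \cite{MCL18}. The choice $\Lambda=\Phi^T\Phi$ gives their MSEy, less the constant $N\sigma^2$. Define
\begin{equation}\label{eq:Delta}
\Gamma=\sigma^2\Lambda^{1/2}U\Lambda^{1/2},\qquad
\Delta(P)=\sigma^4\Lambda^{1/2}US^{-1}U\Lambda^{1/2},\qquad
z=\sigma^{-2}\Lambda^{-1/2}\Phi^TY .
\end{equation}
Then $\MSE(\tLS)=\Tr\Gamma$, and $P\mapsto\Delta(P)$ is a bijection from $\{P\succeq0\}$ onto $\{0\prec\Delta\preceq\Gamma\}$. Under the prior $\theta_0\sim\mathcal N(0,P)$, the posterior mean is $\tR(P)$, the posterior covariance of $\Lambda^{1/2}\theta_0$ is $\Gamma-\Delta(P)$, and $z\sim\mathcal N(0,\Delta(P)^{-1})$.

Our estimators have the form
\begin{equation}\label{eq:form}
\widehat\theta_F=\tLS-\Lambda^{-1/2}F(z)
\end{equation}
for a vector field $F$. The RLS estimator corresponds to $F(z)=\Delta(P)z$. In these coordinates Stein's identity \cite{S81} has the same form for every input and every weight.

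\begin{prop}\label{prop:stein}
Suppose that $F$ is linear, or that $n\ge3$ and $F$ is smooth on $\R^n\setminus\{0\}$ with $F(rz)=F(z)/r$ for $r>0$. Then
\begin{equation}\label{eq:stein}
\MSE(\widehat\theta_F)=\MSE(\tLS)+E\big[\|F(z)\|^2-2\dv F(z)\big].
\end{equation}
\end{prop}

We allow the Oracle to rescale the correction made by a kernel. For $t\ge0$, let $\MSE(P,t)$ be the MSE of $\tLS+t(\tR(P)-\tLS)$, and write $\MSE(P)=\MSE(P,1)$. By \eqref{eq:stein}, $\MSE(P,t)$ is the expectation of
\begin{equation}\label{eq:sure}
\SURE(P,t)=\Tr\Gamma+t^2\|\Delta(P)z\|^2-2t\Tr\Delta(P).
\end{equation}
The \emph{Oracle benefit} and the \emph{effective rank} of $P$ are
\begin{equation}\label{eq:ben}
\Ben(P)=\MSE(\tLS)-\min_{t\ge0}\MSE(P,t)=\frac{(\Tr\Delta(P))^2}{E\|\Delta(P)z\|^2},
\qquad
d(P)=\frac{\Tr\Delta(P)}{\|\Delta(P)\|}.
\end{equation}
The benefit depends on $\theta_0$ and is at least $\MSE(\tLS)-\MSE(P)$. The effective rank lies in $[1,n]$ and is known to the user.

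\subsection{Selecting a kernel can cost more than the whole benefit}

The next example shows that the difficulty does not disappear when the effective rank is large. We use the EB, SUREg and SUREy criteria of \cite{MCL18}. Up to terms free of $P$, the first is $(\tLS)^TS^{-1}\tLS+\log\det S$, and the other two are $\SURE(P,1)$ with the two weights above.

\begin{prop}\label{prop:example}
Let $n$ be even, $\Phi^T\Phi=NI_n$, $\Lambda=I_n$ and $\theta_0=(1,\dots,1)^T$. Let $P_1=\diag(I_{n/2},2I_{n/2})$ and $P_2=\diag(2I_{n/2},I_{n/2})$. Let $\widehat P\in\{P_1,P_2\}$ be chosen by EB, SUREg or SUREy. Then, as $N\to\infty$,
\[
\MSE(P_j)-\MSE(\tLS)\sim-\frac{7n\sigma^4}{8N^2}\quad(j=1,2),\qquad
\MSE(\tR(\widehat P))-\MSE(\tLS)\sim\sqrt{\frac n{2\pi}}\,\frac{\sigma^3}{N^{3/2}} .
\]
\end{prop}

Both kernels improve on LS. Yet choosing between them from the data is worse than LS, by an amount of order $\sqrt N$ times the benefit of either.

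\section{Aggregation of Kernel Matrices}\label{sec:est}

Let $P_1,\dots,P_M\succeq0$ be kernel matrices, and let $\pi_1,\dots,\pi_M>0$ be weights with sum one. They may depend on $\Phi$ but not on $Y$. A typical list is a union of grids in several kernel families. Put
\begin{equation}\label{eq:basic}
\Delta_j=\Delta(P_j),\qquad d_j=d(P_j),\qquad C_j=\frac{\Delta_j}{\Tr\Delta_j},\qquad g_j(z)=\frac1{\|C_jz\|^2}.
\end{equation}
Thus $\Tr C_j=1$ and $\|C_j\|=1/d_j$. The statistic $g_j$ is the benefit of $P_j$ as estimated by SURE, since $\min_{t\ge0}\SURE(P_j,t)=\Tr\Gamma-g_j$. The complexity of the $j$th kernel is
\begin{equation}\label{eq:ell}
\ell_j=\log\frac{e\,d_*}{\pi_jd_j},\qquad d_*=\max_{1\le k\le M}d_k .
\end{equation}
We have $\ell_j\ge1$. For uniform weights, $\ell_j\le\log(enM)$.

\subsection{The main estimator}

The estimator $\tA$ is computed in four steps.

\emph{Step 1.} Retain the kernels with $d_j\ge400\ell_j$. If there are none, set $\FA=0$. Otherwise relabel the list so that the retained kernels are $1,\dots,m$, with $d_1\ge\dots\ge d_m$.

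\emph{Step 2.} With $p_j=d_j/200$ and $G_0=0$, compute
\begin{equation}\label{eq:G}
G_j=\big(G_{j-1}^{p_j}+e^{-\ell_j}g_j^{p_j}\big)^{1/p_j},\qquad
h_j=e^{-\ell_j}(g_j/G_j)^{p_j},\qquad j=1,\dots,m .
\end{equation}
Here $h_1=1$, and $0<h_j<1$ for $j\ge2$.

\emph{Step 3.} For $1\le j\le m$ and $1\le k<j$, put
\begin{equation}\label{eq:weights}
\omega_j=\prod_{i=j+1}^m(1-h_i),\qquad w_j=h_j\omega_j,\qquad
\gamma_{jk}=h_jw_k\sqrt{\omega_k/\omega_{j-1}} .
\end{equation}
Then $w_1+\dots+w_j=\omega_j$ and $\omega_m=1$.

\emph{Step 4.} With $H_{jk}=d_j(C_j-C_k)$, let $\tA$ be the estimator \eqref{eq:form} with the field
\begin{equation}\label{eq:FA}
\FA(z)=G_m\bigg[\sum_{j=1}^mw_jC_j+\frac1{25}\sum_{1\le k<j\le m}\gamma_{jk}H_{jk}^2\big(d_j^{-1}I_n-C_j\big)\bigg]z .
\end{equation}

No numerical optimization is involved. The number $G_m$ is a smooth maximum of the estimated benefits, in which kernels of large effective rank are compared more sharply. The first sum in \eqref{eq:FA} averages the corrections proposed by the kernels. When the $C_j$ do not commute, the weights can vary rapidly even where these corrections nearly agree. The second sum pays for that variation.

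\begin{rem}
For one kernel, \eqref{eq:FA} is a James--Stein estimator of the type in \cite{Be76,S81}. Paying for data-dependent weights with the variance term of a mixture is the idea of \cite{LB06}, extended in \cite{DS12}. Giving each expert its own learning rate is familiar from multi-scale online learning \cite{BDHN17,FKMS17}. The new ingredients here are the nested recursion \eqref{eq:G}, which is homogeneous in $z$, and the second sum in \eqref{eq:FA}.
\end{rem}

\subsection{A simpler estimator}

Suppose that $2<d\le\min_jd_j$. Choose $\tau\in(0,1)$ and put $p=\tau(d-2)/2$. Let $\tS$ be the estimator \eqref{eq:form} with
\begin{equation}\label{eq:FS}
\FS(z)=\Big(1-\frac2d\Big)\frac{\sum_{j=1}^M\pi_jg_j^{p+1}C_jz}{\sum_{j=1}^M\pi_jg_j^{p}} .
\end{equation}
This is an average of James--Stein estimators, in the spirit of \cite{G86}.

\section{Properties of the Aggregated Estimators: Finite Data Case}\label{sec:finite}

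\subsection{The oracle inequality}

\begin{thm}\label{thm:main}
Consider model \eqref{eq:model} with any weight $\Lambda\succ0$ and any finite list of kernels. For every $z\ne0$,
\begin{equation}\label{eq:pointwise}
\|\FA(z)\|^2-2\dv\FA(z)\le-\max_{1\le j\le M}\Big(1-\frac{400\ell_j}{d_j}\Big)_+g_j(z).
\end{equation}
Consequently, for every $\theta_0\in\R^n$,
\begin{align}
\MSE(\tLS)-\MSE(\tA)&\ge\max_{1\le j\le M}\Big(1-\frac{400\ell_j}{d_j}\Big)_+\Ben(P_j),\label{eq:mult}\\
\MSE(\tA)&\le\min_{1\le j\le M}\ \min_{t\ge0}\big\{\MSE(P_j,t)+800\,\ell_j\,t\,\|\Delta_j\|\big\}.\label{eq:add}
\end{align}
\end{thm}

Taking $t=0$ in \eqref{eq:add} shows that $\tA$ is never worse than LS. Taking $t=1$ compares it with every RLS estimator in the list. For MSEy we have $\|\Delta_j\|\le\sigma^2$, so the remainder at $t=1$ is at most of order $\sigma^2\ell_j$. Apart from the term $\log(d_*/d_j)$ in $\ell_j$, this is the order obtained in \cite{B18}, where the bound also holds in deviation and for general affine estimators. Theorem~\ref{thm:main} replaces $\sigma^2$ by $\|\Delta_j\|$, which can be arbitrarily smaller.

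\begin{rem}
Inequality \eqref{eq:pointwise} holds for arbitrary positive definite matrices $\Delta_j$. Expanding $\int\|2\nabla\psi+\psi\FA\|^2\ge0$ turns it into a maximal Hardy inequality: for $\psi\in C_c^\infty(\R^n\setminus\{0\})$,
\[
4\int\|\nabla\psi\|^2dz\ \ge\ \int\max_j\Big[\Big(1-\frac{400\ell_j}{d_j}\Big)_+\frac{(\Tr\Delta_j)^2}{\|\Delta_jz\|^2}\Big]\psi^2dz .
\]
\end{rem}

The factor in \eqref{eq:mult} is positive only for large effective ranks. For moderate ones the following bound is more useful.

\begin{prop}\label{prop:simple}
If $2<d\le\min_jd_j$ and $0<\tau<1$, then for every $\theta_0$,
\[
\MSE(\tLS)-\MSE(\tS)\ge\Big(1-\frac2d\Big)^2(1-\tau^2)\max_{1\le j\le M}\pi_j^{2/(\tau(d-2))}\,\Ben(P_j).
\]
\end{prop}

The threshold $d>2$ cannot be lowered in general: for $n=2$ and $\Gamma=I_2$, LS is admissible \cite{S56}. With uniform weights and $d\gg\log M$, the best $\tau$ in this bound gives up a fraction of order $(d^{-1}\log M)^{2/3}$ of the benefit. When the effective ranks are comparable, Theorem~\ref{thm:main} gives up only order $d^{-1}\log M$.

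\subsection{Continuous kernel families and unknown variance}

For a family $\{P(\eta):\eta\in\Omega\}$, call $P_1,\dots,P_M$ a \emph{$\delta$-net} if for each $\eta$ there is a $j$ with $e^{-\delta}P(\eta)\preceq P_j\preceq e^{\delta}P(\eta)$. A continuous positive definite family on a compact set has a finite $\delta$-net for every $\delta>0$. The net does not depend on $\Phi$ or $N$.

\begin{cor}\label{cor:net}
Let $\tA$ be built with uniform weights from a $\delta$-net, where $0<\delta\le1/2$. Put $S(\eta)=P(\eta)+\sigma^2U$. Then for every $\theta_0$ and every $\eta\in\Omega$,
\[
\MSE(\tA)\le\MSE(P(\eta))+\|\Delta(P(\eta))\|\Big[1320\log(enM)+\delta\big(6n+4\theta_0^TS(\eta)^{-1}\theta_0\big)\Big].
\]
\end{cor}

\begin{cor}\label{cor:var}
Let $N>n$, let $\sigma^2$ be unknown, and suppose that the matrices $P_j/\sigma^2$ are given. In $\tA$ or $\tS$, replace $\sigma^2$ in the definition of $z$ by $\widehat\sigma^2=\|Y-\Phi\tLS\|^2/(N-n+2)$. The resulting estimator does not involve $\sigma^2$. Its improvement on LS equals $(N-n)/(N-n+2)$ times that of the estimator with known variance.
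\end{cor}

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
Fix $\Phi$ and $\Lambda$.
\begin{itemize}
\item[(i)] Let $1\le k\le n$ and $0<\beta\le\lambda_{\min}(\Gamma)$. There are $M=2^k$ kernels with $\|\Delta_j\|\le\beta$ and $d_j\ge n/2$ such that every estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta_0}\Big\{\MSE(\widetilde\theta)-\min_j\MSE(P_j)\Big\}\ge\frac{\beta\log_2M}{20}.
\]
\item[(ii)] Let $n\ge4$ be even and $0<3\beta/2\le\lambda_{\min}(\Gamma)$. There are two kernels with $\|\Delta_j\|=3\beta/2$ and $d_j=2n/3$ such that every selection rule $\widehat P(Y)\in\{P_1,P_2\}$ satisfies
\[
\sup_{\theta_0}\Big\{\MSE(\tR(\widehat P))-\min_j\MSE(P_j)\Big\}\ge\frac{\beta\sqrt n}{40}.
\]
\end{itemize}
\end{thm}

For the list in (i), uniform weights give $\ell_j\le\log(2eM)$. Hence \eqref{eq:add} is sharp for this list up to an absolute constant, however small $\beta$ is. By (ii), no rule that selects one kernel can satisfy \eqref{eq:add} for all lists, whatever constant replaces $800$. Part (ii) is an analogue, at the scale $\beta$, of the known suboptimality of selection in aggregation problems \cite{JRT08}.

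\section{Properties of the Aggregated Estimators: Infinite Data Case}\label{sec:infinite}

Now let $n$ and the kernels be fixed, and suppose that $\Phi^T\Phi/N\to\Sigma\succ0$. For $P\succ0$, the limit functions of \cite{MCL18} are
\begin{align*}
W_g(P)&=\sigma^4\theta_0^TP^{-1}\Sigma^{-2}P^{-1}\theta_0-2\sigma^4\Tr(\Sigma^{-1}P^{-1}\Sigma^{-1}),\\
W_y(P)&=\sigma^4\theta_0^TP^{-1}\Sigma^{-1}P^{-1}\theta_0-2\sigma^4\Tr(\Sigma^{-1}P^{-1}).
\end{align*}
We treat the two criteria together. For MSEg put $r=2$ and $W=W_g$. For MSEy put $r=1$ and $W=W_y$. In both cases
\[
N^r\Delta(P)\to\Delta^\infty(P):=\sigma^4\Sigma^{-r/2}P^{-1}\Sigma^{-r/2}.
\]
Let $d_j^\infty$ and $\ell_j^\infty$ be the effective ranks and complexities computed from the matrices $\Delta^\infty(P_j)$.

\begin{thm}\label{thm:limit}
Suppose that $\Phi^T\Phi/N\to\Sigma\succ0$.
\begin{itemize}
\item[(i)] For fixed positive definite kernels $P_j$, fixed weights $\pi_j$ and $\theta_0\ne0$,
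\[
\limsup_{N\to\infty}N^r\big(\MSE(\tA)-\MSE(\tLS)\big)\le\min_j\Big[\Big(1-\frac{400\ell^\infty_j}{d^\infty_j}\Big)_+\min_{c>0}W(cP_j)\Big].
\]
\item[(ii)] For every $P\succ0$ and every sequence of estimators $\widetilde\theta_N$,
\[
\liminf_{N\to\infty}N^r\sup_{\theta_0}\Big\{\MSE(\widetilde\theta_N)-\inf_{c>0}\MSE(cP)\Big\}\ge\frac25\,\frac{\Tr\big(\Delta^\infty(P)^2\big)}{\Tr\Delta^\infty(P)}>0 .
\]
\end{itemize}
\end{thm}

By (ii), the asymptotic optimality of the SURE hyperparameter cannot be turned into uniform optimality of the MSE at the scale $N^{-r}$, by SURE or by any other method. By (i), the Oracle's limit is nevertheless attained up to a relative error of order $\ell_j^\infty/d_j^\infty$. The scale $c$ is optimized automatically, so in the limit the list only has to cover the shapes of the kernels.

\section{Examples}\label{sec:ex}

\subsection{Two diagonal kernels}

In the setting of Proposition~\ref{prop:example}, $d_1=d_2\ge3n/4$ for every $N$. Take $n=200$, $d=150$, $\tau=1/6$ and uniform weights. By Proposition~\ref{prop:simple}, $\tS$ collects at least $89\%$ of the Oracle benefit, for every $\theta_0$ and every $N$. At the $\theta_0$ of that proposition, EB and both SUREs are worse than LS for all large $N$.

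\subsection{Output prediction}

For MSEy, $\Tr\Delta(P)=\sigma^2(n-\mathrm{df}(P))$, where $\mathrm{df}(P)=\Tr(PS^{-1})$ is the number of degrees of freedom of the RLS estimator. Hence $d(P)\ge n-\mathrm{df}(P)$, regardless of the conditioning of $\Phi^T\Phi$.

Take $n=200$ and any $1000$ kernels with at most $50$ degrees of freedom. With $d=150$, $\tau=1/3$ and uniform weights, $\tS$ collects at least $65\%$ of the Oracle benefit. For general $n$, if all $\mathrm{df}(P_j)\le n/2$, then $\tA$ with uniform weights collects at least the fraction $1-800\log(2eM)/n$.

\subsection{The TC kernel}

Let $n\ge2$ and $P_{kl}=c\alpha^{\max(k,l)}$, with $c>0$ and $0<\alpha<1$ \cite{COL12}. Then
\[
P=c\sum_{i=1}^n\rho_i\mathbf 1_i\mathbf 1_i^T,\qquad \rho_i=\alpha^i(1-\alpha)\ \ (i<n),\qquad\rho_n=\alpha^n,
\]
where $\mathbf 1_i$ has ones in its first $i$ entries and zeros elsewhere. The derivative of $\log\rho_i$ with respect to $\log(\alpha/(1-\alpha))$ is at most $n$ in absolute value. So a grid with step $\delta$ in $\log c$ and step $\delta/n$ in $\log(\alpha/(1-\alpha))$ is a $\delta$-net. On a fixed compact subset of $(0,\infty)\times(0,1)$, the choice $\delta=1/n$ gives $\log M=O(\log n)$. The remainder in Corollary~\ref{cor:net} is then of order
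\[
\|\Delta(P(\eta))\|\big(\log n+\theta_0^TS(\eta)^{-1}\theta_0/n\big),
\]
uniformly in the input and the data length.

The matrix $P^{-1}$ is tridiagonal and positive definite, so its norm is at most twice its largest diagonal entry. Its $i$th diagonal entry lies between $\alpha^{-i}/(c(1-\alpha))$ and twice that number. Therefore the limiting effective rank satisfies
\[
d^\infty\ge\frac{1-\alpha^n}{4(1-\alpha)\,\mathrm{cond}(\Sigma)^r}.
\]
It is large for long and slowly decaying kernels under a well-conditioned input.

\section{Conclusions}\label{sec:concl}

For FIR models with a deterministic full-rank regression matrix and white Gaussian noise, we have shown the following.
\begin{itemize}
\item For any finite list of kernels and any fixed quadratic loss, one explicit estimator is never worse than LS and is within $800\ell_j\|\Delta_j\|$ of the $j$th regularized estimator, for every data length.
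\item When the effective ranks are large compared with the complexities, it collects nearly all of the Oracle's benefit. This remains true as $N\to\infty$.
\item A loss of order $\|\Delta\|\log M$ is unavoidable in the worst case, and selection of a single kernel can lose order $\|\Delta\|\sqrt n$.
\end{itemize}
We have not determined the best constant in Theorem~\ref{thm:main}, nor whether the term $\log(d_*/d_j)$ in the complexity is necessary.

\appendix

\section{Proofs of the Results}

\subsection{Proof of Proposition \ref{prop:stein}}

The vector $z$ is Gaussian with covariance $\Gamma^{-1}$, and $\Lambda^{1/2}(\tLS-\theta_0)=\Gamma(z-Ez)$. Its density $\varphi$ satisfies $\nabla\varphi=-\Gamma(z-Ez)\varphi$. Integration by parts gives
\[
E\langle\Gamma(z-Ez),F(z)\rangle=E\dv F(z).
\]
In the homogeneous case we integrate outside a ball of radius $\epsilon$ about the origin. The boundary term is $O(\epsilon^{n-2})$. Both $\|F\|^2$ and $\dv F$ are $O(\|z\|^{-2})$, hence integrable for $n\ge3$. Expanding the square in the definition of the MSE proves \eqref{eq:stein}. \qed

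\subsection{Proof of Proposition \ref{prop:example}}

Put $v=\sigma^2/N$, $k_1=1/(1+v)$, $k_2=1/(2+v)$ and $D=\diag(I_{n/2},-I_{n/2})$. Write $x=\tLS=\theta_0+\sqrt v\,\xi$ with $\xi\sim\mathcal N(0,I_n)$. By \eqref{eq:sure},
\[
v^{-2}\big(\MSE(P_j)-\MSE(\tLS)\big)=E\|S_j^{-1}x\|^2-2\Tr S_j^{-1}\to\tfrac58n-\tfrac32n=-\tfrac78n .
\]
For each of the three criteria, the value at $P_1$ minus the value at $P_2$ is a positive multiple of $x^TDx$. So almost surely $\tR(\widehat P)=x-v\widehat Kx$, where
\[
\widehat K=\tfrac12(k_1+k_2)I_n-\tfrac12(k_1-k_2)\sgn(x^TDx)D .
\]
It follows that
\[
\MSE(\tR(\widehat P))-\MSE(\tLS)=v^{3/2}(k_1-k_2)E\big[\sgn(x^TDx)\,\xi^TD\theta_0\big]+O(v^2).
\]
Since $\theta_0^TD\theta_0=0$, we have $x^TDx=2\sqrt v\,\xi^TD\theta_0+v\,\xi^TD\xi$. By dominated convergence, the expectation tends to $E|\xi^TD\theta_0|=\sqrt{2n/\pi}$. Finally, $k_1-k_2\to1/2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

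A kernel that is not retained contributes zero to the maximum in \eqref{eq:pointwise}. So we may assume $m\ge1$ and consider only retained indices. Sums over pairs run over $1\le k<j\le m$, and gradients are taken in $z\ne0$. Write
\[
G=G_m,\qquad x_j=C_jz,\qquad\bar x=\sum_jw_jx_j,\qquad \mu=\sum_jw_j\|x_j\|^2 .
\]
The retention rule gives $\ell_j/p_j\le1/2$, and in particular $p_j\ge2$. By \eqref{eq:G},
\begin{equation}\label{eq:gG}
G\ge G_j\ge e^{-\ell_j/p_j}g_j,\qquad\text{so that}\qquad g_j\le\sqrt e\,G .
\end{equation}
For $k<j$, both $C_j$ and $C_k$ lie between $0$ and $d_j^{-1}I_n$. Hence $H_{jk}$ is symmetric and $\|H_{jk}\|\le1$.

Define
\[
X_{jk}=x_j-x_k,\qquad Z_{jk}=H_{jk}x_j .
\]
Since $d_j^{-1}H_{jk}z=X_{jk}$, the field \eqref{eq:FA} can be written as
\[
\FA=G\Psi,\qquad\Psi=\bar x+\frac{R}{25},\qquad R=\sum_{k<j}\gamma_{jk}H_{jk}(X_{jk}-Z_{jk}).
\]
For an array of vectors $X=(X_{jk})$, let $\|X\|_\gamma^2=\sum_{k<j}\gamma_{jk}\|X_{jk}\|^2$. Put
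\[
a=\Big(\sum_jw_j\|x_j-\bar x\|^2\Big)^{1/2},\qquad b=\|Z\|_\gamma,\qquad\nu=2.5a+b .
\]
By Lemma~\ref{lem:weights}(a), $\sum_{k<j}\gamma_{jk}\le1$, the array $(x_j-\bar x)$ has $\gamma$-norm at most $a$, and the array $(x_k-\bar x)$ has $\gamma$-norm at most $\sqrt2\,a$. Therefore
\begin{equation}\label{eq:X}
\|X\|_\gamma\le(1+\sqrt2)a\le2.5a,\qquad\|X\|_\gamma+\|Z\|_\gamma\le\nu .
\end{equation}

\medskip\noindent\emph{Step 1: the variation of the weights.}
We have $\nabla\log g_j=-2g_jC_jx_j$. For $j\ge2$, differentiating \eqref{eq:G} gives $\nabla\log G_j=(1-h_j)\nabla\log G_{j-1}+h_j\nabla\log g_j$. By induction,
\begin{equation}\label{eq:gradG}
\nabla\log G_j=\sum_{k\le j}\frac{w_k}{\omega_j}\nabla\log g_k .
\end{equation}
For $j\ge2$ we also have $h_j/(1-h_j)=e^{-\ell_j}(g_j/G_{j-1})^{p_j}$. Hence
\[
L_j:=\nabla\log\frac{h_j}{1-h_j}=\sum_{k<j}\frac{w_k}{\omega_{j-1}}T_{jk},\qquad
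T_{jk}=p_j(\nabla\log g_j-\nabla\log g_k).
\]
Write
\[
T_{jk}=-2p_j\big[C_k(g_jx_j-g_kx_k)+g_jd_j^{-1}Z_{jk}\big].
\]
Expanding the square shows that $\|g_jx_j-g_kx_k\|^2=g_jg_k\|X_{jk}\|^2$. Using $\|C_k\|\le1/d_j$, $p_j/d_j=1/200$ and \eqref{eq:gG}, we obtain
\[
\|T_{jk}\|\le\frac{\sqrt e\,G}{100}\big(\|X_{jk}\|+\|Z_{jk}\|\big).
\]
Let $\cI$ be as in Lemma~\ref{lem:weights}. Part (d) of that lemma and \eqref{eq:X} give
\begin{equation}\label{eq:fisher}
\sqrt{\cI}\le\frac{\sqrt{2e}}{100}\,G\nu\le\frac{G\nu}{40}.
\end{equation}

\medskip\noindent\emph{Step 2: the norm of $\Psi$.}
We have $\|\bar x\|^2=\mu-a^2$. By the Cauchy--Schwarz inequality and \eqref{eq:X}, $\|R\|\le\nu$ and
\[
\langle\bar x,R\rangle=\sum_{k<j}\gamma_{jk}\big\langle Z_{jk}+H_{jk}(\bar x-x_j),\,X_{jk}-Z_{jk}\big\rangle\le2.5ab-b^2+a\nu .
\]
Consequently
\begin{align}
\|\Psi\|^2&\le\mu-a^2+\frac2{25}\big(2.5ab-b^2+a\nu\big)+\frac{\nu^2}{625}\notag\\
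&=\mu-0.79a^2+0.288ab-0.0784b^2 .\label{eq:norm}
\end{align}

\medskip\noindent\emph{Step 3: the divergence of $\Psi$.}
Since $\Tr C_j=1$ and $\sum_j\nabla w_j=0$,
\begin{align*}
\dv\Psi={}&1+\sum_j\langle\nabla w_j,x_j-\bar x\rangle+\frac1{25}\sum_{k<j}\gamma_{jk}\Tr\big(H_{jk}^2(d_j^{-1}I_n-C_j)\big)\\
&+\frac1{25}\sum_{k<j}\big\langle\nabla\gamma_{jk},H_{jk}(X_{jk}-Z_{jk})\big\rangle .
\end{align*}
Each trace is nonnegative, being the trace of a product of two positive semidefinite matrices. We bound the other two sums by the Cauchy--Schwarz inequality and Lemma~\ref{lem:weights}(b),(c). This gives $\dv\Psi\ge1-\sqrt{\cI}\,(a+\nu/5)$. By \eqref{eq:fisher},
\begin{equation}\label{eq:div}
-2\dv\Psi\le-2+\frac G{20}\,\nu\Big(a+\frac\nu5\Big)=-2+G\big(0.1875a^2+0.1ab+0.01b^2\big).
\end{equation}
Adding $G$ times \eqref{eq:norm} to \eqref{eq:div} yields
\[
G\|\Psi\|^2-2\dv\Psi\le G\mu-2-G\big(0.6025a^2-0.388ab+0.0684b^2\big).
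\]
The quadratic form in parentheses is nonnegative, because $0.388^2<0.151$ and $4(0.6025)(0.0684)>0.164$. Likewise $0.288^2<4(0.79)(0.0784)$ in \eqref{eq:norm}. We conclude that
\begin{equation}\label{eq:frozen}
G\|\Psi\|^2-2\dv\Psi\le G\mu-2,\qquad\|\Psi\|^2\le\mu .
\end{equation}

\medskip\noindent\emph{Step 4: the weights favor the best kernels.}
Put $A_0=0$ and
\[
A_j=G_j\sum_{k\le j}\frac{w_k}{\omega_j}\Big(1+\frac1{p_k}\Big)\|x_k\|^2 .
\]
By \eqref{eq:G}, $G_j\|x_j\|^2=(e^{-\ell_j}/h_j)^{1/p_j}$, and $G_j/G_{j-1}=(1-h_j)^{-1/p_j}$ for $j\ge2$. Hence, for all $j\ge1$,
\[
A_j=(1-h_j)^{1-1/p_j}A_{j-1}+h_j^{1-1/p_j}e^{-\ell_j/p_j}\Big(1+\frac1{p_j}\Big).
\]
H\"older's inequality and $(1+1/p_j)^{p_j}\le e$ give
\[
A_j\le\big(A_{j-1}^{p_j}+e^{1-\ell_j}\big)^{1/p_j}\le\max(1,A_{j-1})\exp\big(e^{1-\ell_j}/p_j\big).
\]
By \eqref{eq:ell}, $e^{1-\ell_j}/p_j=200\pi_j/d_*$. Iterating, and putting $K=G\sum_jw_jd_j^{-1}\|x_j\|^2$, we get
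\begin{equation}\label{eq:A}
G\mu+200K=A_m\le e^{200/d_*}\le\sqrt e .
\end{equation}

\medskip\noindent\emph{Step 5: the variation of $G$.}
By \eqref{eq:gG},
\[
\|\nabla\log g_j\|\le2d_j^{-1}g_j^{1/2}=2d_j^{-1}g_j^{3/2}\|x_j\|^2\le2e^{3/4}G^{3/2}d_j^{-1}\|x_j\|^2 .
\]
So \eqref{eq:gradG} gives $\|\nabla\log G\|\le2e^{3/4}G^{1/2}K$. By \eqref{eq:frozen} and \eqref{eq:A},
\[
2|\langle\nabla\log G,\Psi\rangle|\le4e^{3/4}K\sqrt{G\mu}\le4eK\le200K .
\]
Combining these bounds,
\begin{align*}
\|\FA\|^2-2\dv\FA&=G\big(G\|\Psi\|^2-2\dv\Psi-2\langle\nabla\log G,\Psi\rangle\big)\\
&\le G(G\mu+200K-2)\le-G\big(2-e^{200/d_*}\big).
\end{align*}
Fix a retained $j$ and put $\kappa=\ell_j/p_j=200\ell_j/d_j$. Then $200/d_*\le\kappa\le1/2$. By \eqref{eq:gG},
\[
G\big(2-e^{200/d_*}\big)\ge g_je^{-\kappa}(2-e^{\kappa})=g_j(2e^{-\kappa}-1)\ge g_j(1-2\kappa)\ge0 .
\]
This proves \eqref{eq:pointwise}.

\medskip\noindent\emph{Step 6: the MSE bounds.}
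All $C_j$ are positive definite, so $\FA$ is smooth away from the origin. The function $G$ is homogeneous of degree $-2$ and the weights are of degree $0$, so $\FA$ is of degree $-1$. Also $n\ge d_1\ge400$. Thus Proposition~\ref{prop:stein} applies. Jensen's inequality gives $Eg_j\ge\Ben(P_j)$, and \eqref{eq:mult} follows.

Finally, minimizing a quadratic in $t$ shows that
\[
\min_{t\ge0}\big\{\MSE(P_j,t)+800\ell_jt\|\Delta_j\|\big\}=\MSE(\tLS)-\Big(1-\frac{400\ell_j}{d_j}\Big)_+^2\Ben(P_j).
\]
Since $x^2\le x$ on $[0,1]$, \eqref{eq:mult} implies \eqref{eq:add}. \qed

\subsection{Proof of Proposition \ref{prop:simple}}

In this proof put $\kappa=1-2/d$, $f_j=g_jC_jz$ and $w_j=\pi_jg_j^p/\sum_k\pi_kg_k^p$. Let
\[
\bar f=\sum_jw_jf_j,\qquad\bar g=\sum_jw_jg_j,\qquad a^2=\sum_jw_j\|f_j-\bar f\|^2 .
\]
Then $\FS=\kappa\bar f$, $\|f_j\|^2=g_j$ and $\|\bar f\|^2=\bar g-a^2$. Moreover $\nabla\log g_j=-2C_jf_j$, so
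\begin{align*}
\dv f_j&=g_j-2f_j^TC_jf_j\ge\kappa g_j,\\
\sum_j\langle\nabla w_j,f_j\rangle&=-2p\sum_jw_j\langle C_jf_j,f_j-\bar f\rangle\ge-\frac{2p}d\sqrt{\bar g}\,a=-\tau\kappa\sqrt{\bar g}\,a .
\end{align*}
Therefore
\[
\|\FS\|^2-2\dv\FS\le\kappa^2\big(-\bar g-a^2+2\tau\sqrt{\bar g}\,a\big)\le-\kappa^2(1-\tau^2)\bar g .
\]
By Jensen's inequality, $\bar g\ge(\sum_k\pi_kg_k^p)^{1/p}\ge\pi_j^{1/p}g_j$ for every $j$. Since $n\ge d>2$, Proposition~\ref{prop:stein} applies, and $Eg_j\ge\Ben(P_j)$ completes the proof. \qed

\subsection{Proofs of Corollaries \ref{cor:net} and \ref{cor:var}}

For Corollary~\ref{cor:net}, fix $\eta$, put $\Delta=\Delta(P(\eta))$, and take the corresponding net point $P_j$. Inversion reverses the matrix order, so $e^{-\delta}\Delta\preceq\Delta_j\preceq e^\delta\Delta$. Write $\Delta_j=\Delta^{1/2}(I_n+B)\Delta^{1/2}$ with $\|B\|\le e^\delta-1$. Then
\[
\Delta_j^2-\Delta^2=\Delta^{1/2}(B\Delta+\Delta B+B\Delta B)\Delta^{1/2}\preceq(e^{2\delta}-1)\|\Delta\|\Delta\preceq4\delta\|\Delta\|\Delta .
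\]
Also $\Tr\Delta-\Tr\Delta_j\le\delta n\|\Delta\|$, and
\[
Ez^T\Delta z=E(\tLS)^TS(\eta)^{-1}\tLS\le\theta_0^TS(\eta)^{-1}\theta_0+n .
\]
By \eqref{eq:sure}, $\MSE(P_j)-\MSE(P(\eta))\le\delta\|\Delta\|(6n+4\theta_0^TS(\eta)^{-1}\theta_0)$. Now apply \eqref{eq:add} with $t=1$, using $\ell_j\le\log(enM)$ and $800\|\Delta_j\|\le800\sqrt e\,\|\Delta\|\le1320\|\Delta\|$.

For Corollary~\ref{cor:var}, note that $C_j$, $d_j$ and $\ell_j$ depend on the kernels and $\sigma^2$ only through the matrices $P_k/\sigma^2$. Let $F$ be $\FA$ or $\FS$. By homogeneity, the modified estimator is $\tLS-\rho\Lambda^{-1/2}F(z)$ with $\rho=\widehat\sigma^2/\sigma^2$. The variable $\rho$ is independent of $z$ and is distributed as $\chi^2_{N-n}/(N-n+2)$. Hence $E\rho=E\rho^2=(N-n)/(N-n+2)$. Both terms in the expectation in \eqref{eq:stein} are multiplied by this number. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

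We specify kernels through their matrices $\Delta$, using the bijection after \eqref{eq:Delta}. In both parts we bound the supremum over $\theta_0$ from below by an average.

(i) For $J=(J_1,\dots,J_k)\in\{1/2,1\}^k$, let $\Delta_J=\beta\diag(J_1,\dots,J_k,1,\dots,1)$. Draw $J$ uniformly, and then draw $\theta_0\sim\mathcal N(0,P_J)$. Since $\tR(P_J)=E(\theta_0\mid Y,J)$, the average of $\MSE(\widetilde\theta)-\MSE(P_J)$ equals
\[
E\big\|\Lambda^{1/2}(\widetilde\theta-\tR(P_J))\big\|^2\ge E\big\|\Delta_Jz-E(\Delta_Jz\mid Y)\big\|^2 .
\]
The statistic $z$ is sufficient, and the pairs $(J_i,z_i)$, $i\le k$, are independent. Given $J_i$, the variable $\sqrt\beta\,z_i$ is $\mathcal N(0,1/J_i)$. Let $\varphi_1$ and $\varphi_2$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,2)$. The right side above equals
\[
\frac{\beta k}8\int x^2\frac{\varphi_1(x)\varphi_2(x)}{\varphi_1(x)+\varphi_2(x)}\,dx\ge\frac{\beta k}{8(1+\sqrt2)}\ge\frac{\beta k}{20},
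\]
where we used $\varphi_1\le\sqrt2\,\varphi_2$.

(ii) Let $D=\diag(I_{n/2},-I_{n/2})$. For $|s|\le1$, let $P^{(s)}$ be the kernel with $\Delta^{(s)}=\beta(I_n+sD/2)$. The list consists of $P^{(1)}$ and $P^{(-1)}$. Put $\epsilon=n^{-1/2}$, and draw $\theta_0$ from $\mathcal N(0,P^{(\epsilon)})$ or $\mathcal N(0,P^{(-\epsilon)})$ with equal probabilities.

Under the first prior the posterior mean is $\tR(P^{(\epsilon)})$. So the posterior expected loss of choosing $P^{(-1)}$ exceeds that of choosing $P^{(1)}$ by
\[
\|(\Delta^{(-1)}-\Delta^{(\epsilon)})z\|^2-\|(\Delta^{(1)}-\Delta^{(\epsilon)})z\|^2=\beta^2\epsilon\|z\|^2 .
\]
The second prior is symmetric. The LS residual is independent of $z$ and has the same law under both priors. Hence the supremum in (ii) is at least
\begin{equation}\label{eq:lecam}
\frac{\beta^2\epsilon}2\int\|z\|^2\min(\varphi_+,\varphi_-)\,dz ,
\end{equation}
where $\varphi_\pm$ is the density of $\mathcal N(0,(\Delta^{(\pm\epsilon)})^{-1})$.

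The Kullback--Leibler divergence between these densities is $n\epsilon^2/(4-\epsilon^2)\le4/15$. Pinsker's inequality gives $\int\min(\varphi_+,\varphi_-)\ge1-\sqrt{2/15}>0.63$. Under $\varphi_+$, the variable $z^T\Delta^{(\epsilon)}z$ is $\chi^2_n$ and is at most $\frac32\beta\|z\|^2$. By the Chernoff bound,
\[
\Pr\big(\|z\|^2\le n/(6\beta)\big)\le\Pr(\chi_n^2\le n/4)\le(e^{3/4}/4)^{n/2}<0.29 .
\]
So the integral in \eqref{eq:lecam} is at least $0.34\,n/(6\beta)$, and \eqref{eq:lecam} is at least $\beta\sqrt n/40$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

Fix $P\succ0$. We have $N^r\Delta(P)\to\Delta^\infty(P)$, and $N^{-r/2}z\to\sigma^{-2}\Sigma^{r/2}\theta_0$ in mean square. Hence
\[
N^rE\|\Delta(P)z\|^2\to Q:=\|\sigma^2\Sigma^{-r/2}P^{-1}\theta_0\|^2 .
\]
Put $t_i=\Tr(\Delta^\infty(P)^i)$. As in \cite{MCL18}, for each $c>0$,
\[
N^r\big(\MSE(cP)-\MSE(\tLS)\big)\to W(cP)=Q/c^2-2t_1/c .
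\]
For $\theta_0\ne0$ it follows that $N^r\Ben(P)\to t_1^2/Q=-\min_{c>0}W(cP)$. Since $d_j\to d_j^\infty$ and $\ell_j\to\ell_j^\infty$, part (i) follows from \eqref{eq:mult}.

For (ii), draw $\theta_0\sim\mathcal N(0,P)$. The Bayes estimator is $\tR(P)$. So the supremum is at least the prior mean of the nonnegative quantity $\MSE(P)-\inf_c\MSE(cP)$. By Fatou's lemma, the lower limit in (ii) is at least
\[
E\Big[W(P)-\min_{c>0}W(cP)\Big]=E\frac{(Q-t_1)^2}Q .
\]
Here $Q$ is the squared norm of an $\mathcal N(0,\Delta^\infty(P))$ vector. Its mean is $t_1$, its variance is $2t_2$, and its third central moment is $8t_3\le8t_1t_2$. By the Cauchy--Schwarz inequality,
\[
E\frac{(Q-t_1)^2}Q\ge\frac{\big(E(Q-t_1)^2\big)^2}{E\,Q(Q-t_1)^2}=\frac{4t_2^2}{8t_3+2t_1t_2}\ge\frac{2t_2}{5t_1}.
\]
This proves (ii). \qed

\section{A Lemma on Nested Weights}

The square root in the definition of $\gamma_{jk}$ is borrowed from the usual proof of Hardy's inequality for sequences. It makes the following bounds independent of $m$.

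\begin{lem}\label{lem:weights}
Let $h_1=1$, and let $h_2,\dots,h_m$ be smooth functions with values in $(0,1)$. Define $\omega_j$, $w_j$ and $\gamma_{jk}$ by \eqref{eq:weights}. Put $L_1=0$, $L_j=\nabla\log(h_j/(1-h_j))$ for $j\ge2$, and
\[
\cI=\sum_jw_j(1-h_j)\|L_j\|^2 .
\]
\begin{itemize}
\item[(a)] For each $j$, $\sum_{k<j}\gamma_{jk}\le w_j(1-h_j)$. For each $k$, $\sum_{j>k}\gamma_{jk}\le2w_k$.
\item[(b)] $\sum_jw_j\|\nabla\log w_j\|^2=\cI$.
\item[(c)] $\sum_{1\le k<j\le m}\gamma_{jk}\|\nabla\log\gamma_{jk}\|^2\le25\,\cI$.
\item[(d)] If $L_j=\sum_{k<j}(w_k/\omega_{j-1})T_{jk}$ for all $j\ge2$, then $\cI\le2\sum_{1\le k<j\le m}\gamma_{jk}\|T_{jk}\|^2$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\omega_0=0$. Then $\omega_{j-1}=(1-h_j)\omega_j$, $w_j=\omega_j-\omega_{j-1}$ and $h_j\omega_{j-1}=w_j(1-h_j)$.

(a) For $k<j$ we have $\omega_k\le\omega_{j-1}$, so $\gamma_{jk}\le h_jw_k$. This gives the first bound. For the second, $1-x\le2(1-\sqrt x)$ gives
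\[
\frac{h_j}{\sqrt{\omega_{j-1}}}=\frac{1-\omega_{j-1}/\omega_j}{\sqrt{\omega_{j-1}}}\le2\big(\omega_{j-1}^{-1/2}-\omega_j^{-1/2}\big).
\]
The sum over $j>k$ is at most $2\omega_k^{-1/2}$. Multiply by $w_k\sqrt{\omega_k}$.

(b) Let $\cI_j=\sum_{k\le j}(w_k/\omega_j)\|\nabla\log(w_k/\omega_j)\|^2$, so that $\cI_1=0$. For $j\ge2$ we have $\nabla\log h_j=(1-h_j)L_j$ and $\nabla\log(1-h_j)=-h_jL_j$. Passing from $j-1$ to $j$ multiplies the old probabilities by $1-h_j$ and appends the probability $h_j$. The logarithmic gradients of the old probabilities have mean zero, so
\[
\cI_j=(1-h_j)\big(\cI_{j-1}+h_j^2\|L_j\|^2\big)+h_j(1-h_j)^2\|L_j\|^2 .
\]
Multiplying by $\omega_j$ gives $\omega_j\cI_j=\omega_{j-1}\cI_{j-1}+w_j(1-h_j)\|L_j\|^2$. Summing over $j$ shows that $\cI_m=\cI$.

(c) Put $s_j=\nabla\log w_j$. From $\omega_k=w_k/h_k$ and $\omega_{j-1}=w_j(1-h_j)/h_j$ we get
\[
\nabla\log\gamma_{jk}=\big(\tfrac32-h_j\big)L_j-\tfrac12s_j+\tfrac32s_k-\tfrac12(1-h_k)L_k .
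\]
By (a) and (b), the four terms have $\gamma$-norms at most $\frac32\sqrt{\cI}$, $\frac12\sqrt{\cI}$, $\frac32\sqrt{2\cI}$ and $\frac12\sqrt{2\cI}$. Their sum is $(2+2\sqrt2)\sqrt{\cI}\le5\sqrt{\cI}$.

(d) Since $w_k/\sqrt{\omega_k}\le2(\sqrt{\omega_k}-\sqrt{\omega_{k-1}})$, we have $\sum_{k<j}w_k/\sqrt{\omega_k}\le2\sqrt{\omega_{j-1}}$. The Cauchy--Schwarz inequality gives
\[
\|L_j\|^2\le2\,\omega_{j-1}^{-3/2}\sum_{k<j}w_k\sqrt{\omega_k}\,\|T_{jk}\|^2 .
\]
Multiply by $w_j(1-h_j)=h_j\omega_{j-1}$ and sum over $j\ge2$.
\end{proof}

\end{document}
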